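\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=red,linkcolor=red]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Additive energy and Nazarov's uncertainty principle]{Additive energy and Nazarov's uncertainty principle for sets of infinite measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
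Can a signal $f\in L^2(\R^d)$ be recovered stably when both its support and the set of missing frequencies have infinite measure? For sets $E,\Sigma$ of finite measure, Nazarov and Jaming proved the inequality
$$\|f\|_2\le \cC\big(\|f\|_{L^2(E^c)}+\|\widehat f\|_{L^2(\Sigma^c)}\big)$$
with $\log\cC\le C_d(1+|E||\Sigma|)$. Uncertainty principles based on the additive energy $\Lambda$ allow much larger sets, provided that the energy stays below a threshold.

We show that in $\R^d$ there is no threshold. The inequality holds for any two sets of finite additive energy, with $\log \cC\le C_\eps(1+\Lambda(E)\Lambda(\Sigma))^{1+\eps}$ for every $\eps>0$. This follows from a bound in terms of the eigenvalues of the concentration operator, whose trace is $|E||\Sigma|$. If the $m$-th eigenvalue is at most $1/400$, then the eigenvalues below $c_\eps m^{-1-\eps}$ can be deleted from the trace in Nazarov's bound, at the cost of a factor $C_\eps m^\eps$. When $E$ has finite measure, we also replace $|\Sigma|$ by the mean multiplicity of the popular differences of $\Sigma$, with an $\eps$ loss in the exponent. The last two bounds are optimal for $d=1$ up to these losses.
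\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $f\in L^2(\R^d)$, with Fourier transform
$$\widehat f(\xi)=\int_{\R^d}e^{-2\pi i x\cdot\xi}f(x)\,dx .$$
Suppose that the values of $\widehat f$ on some set are lost. Two signals that fit the remaining data differ by a function whose spectrum lies in that set, so recovery depends on an uncertainty principle. For measurable sets $E,\Sigma\subset\R^d$, let $\cC(E,\Sigma)\le\infty$ be the least constant such that
\begin{equation}\label{eq:main}
\|f\|_2\le \cC(E,\Sigma)\big(\|f\|_{L^2(E^c)}+\|\widehat f\|_{L^2(\Sigma^c)}\big)\qquad\text{for all } f\in L^2(\R^d).
\end{equation}
If this constant is finite, a signal supported in $E$ is determined by its frequencies outside $\Sigma$, and noise in the data is amplified by at most $\cC(E,\Sigma)$.

In $\mathbb Z_N^d$, a nonzero signal with support $E$ and spectrum $\Sigma$ satisfies $|E||\Sigma|\ge N^d$. This is the basis of the recovery theorem of Donoho and Stark \cite{DS89}. Aldahleh, A.~Iosevich, J.~Iosevich, Jaimangal, Mayeli and Pack showed that the size of $\Sigma$ can be replaced by a quantity that sees its arithmetic structure.

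\begin{theorem}[\cite{AII25}]\label{thm:finite}
Let $f:\mathbb Z_N^d\to\mathbb C$ be nonzero, with support $E$ and spectrum $\Sigma$. Let $\Lambda(\Sigma)$ be the number of solutions of $\xi_1+\xi_2=\xi_3+\xi_4$ in $\Sigma$. Then $|E|\,\Lambda^{1/3}(\Sigma)\ge N^d$.
\end{theorem}

This gives recovery as long as $|E|\Lambda^{1/3}(\Sigma)$ is below a threshold. The threshold cannot be raised in general, because indicators of subgroups give equality. Refinements appear in \cite{BDI25}, where continuous domains and noisy data are listed as open directions. Small additive energy also gives fractal uncertainty principles; see \cite{DZ16,CT20}.

In $\R^d$, measure is not subject to any threshold. Benedicks \cite{B85} and Amrein and Berthier \cite{AB77} proved that a nonzero function and its Fourier transform cannot both be supported in sets of finite measure. The quantitative form is due to Nazarov for $d=1$ and to Jaming for $d\ge2$.

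\begin{theorem}[\cite{N93,J07}]\label{thm:nazarov}
If $E,\Sigma\subset\R^d$ have finite measure, then
$$\log\cC(E,\Sigma)\le C_d\,(1+|E||\Sigma|).$$
\end{theorem}

The proof finds a lattice and a dual lattice that meet $E$ and $\Sigma$ in few points, and this requires finite measure. Some pairs of infinite measure are known to satisfy \eqref{eq:main}, such as the sufficiently thin sets of Shubin, Vakilian and Wolff \cite{SVW98}. In this paper we prove that additive energy controls $\cC(E,\Sigma)$ with no smallness assumption.

\subsection{Sets of finite additive energy}

\begin{definition}[Additive energy]
For measurable $A\subset\R^d$, let
$$r_A(h)=|A\cap(A+h)|,\qquad \Lambda(A)=\int_{\R^d}r_A(h)^2\,dh .$$
\end{definition}

We always have $\Lambda(A)\le|A|^3$, and the energy can be finite when the measure is not. For instance, let $A$ be the union of the intervals $I_j=[10^j,10^j+1/j]$, $j\ge1$. Then $|A|=\infty$, while
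$$\Lambda(A)\le2\sum_{i,j}\|1_{I_i}*1_{I_j}\|_2^2\le2\Big(\sum_j j^{-3/2}\Big)^2 .$$

\begin{theorem}[Nazarov's inequality for additive energy]\label{thm:energy}
For every $\eps>0$ there is a constant $C_\eps$, independent of $d$, such that the following hold for measurable $E,\Sigma\subset\R^d$.
\begin{itemize}
\item[i)] If $\Lambda(E)$ and $\Lambda(\Sigma)$ are finite, then
$$\log\cC(E,\Sigma)\le C_\eps\big(1+\Lambda(E)\Lambda(\Sigma)\big)^{1+\eps}.$$
\item[ii)] If $0<|E|<\infty$ and
$$K=|E|^2\sup_{|H|\le 1/|E|}\int_H r_\Sigma(h)\,dh$$
is finite, then
$$\log\cC(E,\Sigma)\le C_\eps(1+K)^{1+\eps}.$$
\end{itemize}
\end{theorem}

\begin{remark}
The number $K/|E|$ is the average of $r_\Sigma$ over its most popular differences. The bound $r_\Sigma\le|\Sigma|$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:K}
K\le\min\Big\{|E||\Sigma|,\ \big(|E|\,\Lambda^{1/3}(\Sigma)\big)^{3/2}\Big\}.
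\end{equation}
So part ii) contains Theorem \ref{thm:nazarov} up to $\eps$. It also bounds $\cC(E,\Sigma)$ in terms of the quantity in Theorem \ref{thm:finite}, however large that quantity is.
\end{remark}

\subsection{Large eigenvalues and small eigenvalues}

Part i) comes from a statement about arbitrary sets. Let $P_E$ be multiplication by $1_E$, and let $Q_\Sigma$ be the Fourier multiplier with symbol $1_\Sigma$. Put
$$\lambda_j=\lambda_j(E,\Sigma)=\inf\big\{\|P_EQ_\Sigma-T\|^2:\ \operatorname{rank}T<j\big\}.$$
When the concentration operator $Q_\Sigma P_EQ_\Sigma$ is compact, these are its eigenvalues in decreasing order. For sets of finite measure,
\begin{equation}\label{eq:traces}
\sum_j\lambda_j=|E||\Sigma|,\qquad \sum_j\lambda_j^2=\int|\widehat{1_E}(h)|^2\,r_\Sigma(h)\,dh\le\sqrt{\Lambda(E)\Lambda(\Sigma)} .
\end{equation}
Indeed, on the Fourier side the operator has kernel $\widehat{1_E}(\xi-\xi')$ on $\Sigma\times\Sigma$, and $\int|\widehat{1_E}|^4=\Lambda(E)$. Thus Theorem \ref{thm:nazarov} bounds $\log\cC$ by the sum of all the eigenvalues. We show that the small ones can be left out, even if their sum diverges.

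\begin{theorem}\label{thm:eigen}
For every $\eps>0$ there are $C_\eps,c_\eps>0$, independent of $d$, with the following property. Let $E,\Sigma\subset\R^d$ be measurable, and suppose that $\lambda_m(E,\Sigma)\le1/400$ for some $m\ge1$. Then
$$\log\cC(E,\Sigma)\le C_\eps\, m^\eps\Big(1+\sum_{\lambda_j>c_\eps m^{-1-\eps}}\lambda_j\Big).$$
In particular, $\cC(E,\Sigma)$ is finite whenever $P_EQ_\Sigma$ is compact.
\end{theorem}

\begin{remark}
Take $d=1$ and $E=\Sigma=[-T,T]$. The function $e^{-\pi x^2}$ shows that $\cC(E,\Sigma)\ge\frac12e^{\pi T^2}$, while $K\le\sum_j\lambda_j=4T^2$. So for $d=1$, Theorem \ref{thm:eigen} and Theorem \ref{thm:energy} ii) are optimal up to $\eps$. For Theorem \ref{thm:energy} i), the example shows only that the exponent cannot be less than $1/3$. We do not determine the best exponent there, and we make no optimality claim for $d\ge2$.
\end{remark}

\subsection{The method}

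Suppose that $f$ has spectrum in $\Sigma$ and is small outside $E$. Short translations enlarge $E$ only a little, so the short translates of $f$ lie close to a space of low dimension. Then $f$ is locally close to an exponential sum, and its smallness spreads to a part of $E$. The use of short translations goes back to \cite{AB77}. The spreading scheme is due to Nazarov \cite{N93}, who applied it to lacunary Fourier series, and it was developed further by Nazarov, Nishry and Sodin \cite{NNS13}.

In that scheme, each step loses a factor at least exponential in the order of the sum, even when it removes very little of $E$. We make the logarithm of the loss nearly proportional to the part removed. There are two ingredients. The first is the volume sampling argument of Deshpande, Rademacher, Vempala and Wang \cite{DRVW06}, which produces the exponential sum with only a polynomial loss. The second is a Remez inequality for exponential sums with a small exceptional set (Proposition \ref{prop:local}), which we prove by running the spreading scheme recursively.

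\section{Signal recovery without a threshold}

\begin{corollary}
Suppose that the frequencies in $S\subset\R^d$ are unobserved, where $\Lambda(S)<\infty$. Let $f,g\in L^2(\R^d)$ and $\eps>0$.
\begin{itemize}
\item[i)] If each of $f$ and $g$ is supported in a set of additive energy at most $A$, then
$$\|f-g\|_2\le\exp\big(C_\eps(1+A\Lambda(S))^{1+\eps}\big)\,\|\widehat f-\widehat g\|_{L^2(S^c)} .$$
\item[ii)] If each of $f$ and $g$ is supported in a set of measure at most $a$, then
$$\|f-g\|_2\le\exp\big(C_\eps(1+a^3\Lambda(S))^{1/2+\eps}\big)\,\|\widehat f-\widehat g\|_{L^2(S^c)} .$$
\end{itemize}
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:energy} to $f-g$. In i), the union of the two supports has energy at most $16A$. This follows from the triangle inequality in $L^4$ for bounded sets, and from monotone convergence in general. In ii), use \eqref{eq:K}.
\end{proof}

The supports need not be known here. If a set $E$ of finite energy that supports $f$ is known, the alternating projections of \cite{DS89} recover $f$. Put $f_0=0$ and $f_{i+1}=P_E\big((1-Q_S)f+Q_Sf_i\big)$, which uses only the observed data. Then $\|f-f_i\|_2\le\lambda_1(E,S)^i\|f\|_2$, and $\lambda_1(E,S)\le1-\cC(E,S)^{-2}$ by \eqref{eq:main} when $|S|>0$.

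\section{Proof of Theorem \ref{thm:eigen}}\label{sec:eigen}

Throughout, $C$ and $c$ denote positive absolute constants, all sets are Borel, and $\|f\|_A=\|f\|_{L^2(A)}$. We translate only along the first coordinate axis. For $y\in\R$, we write $x+y$ for $x+(y,0,\dots,0)$, and we put $f_y(x)=f(x+y)$.

We may assume that $E$ and $\Sigma$ are bounded. Indeed, $\lambda_j$, $\Lambda$ and $r_\Sigma$ can only decrease when the sets are intersected with a ball, and \eqref{eq:main} passes to the limit as the ball grows. Let $V$ be the range of $Q_\Sigma$. If $\|f\|_2\le M\|f\|_{E^c}$ for all $f\in V$, then applying this to $Q_\Sigma f$ gives $\cC(E,\Sigma)\le M+1$. So it suffices to consider $f\in V$.

\begin{definition}
A \emph{gauge of range $t_0$} is a monotone, subadditive, positively homogeneous functional $\nu$ on the nonnegative functions in $L^1(\R^d)$, bounded by a multiple of the $L^1$ norm, such that $\nu(w_y)\le2\nu(w)$ for $|y|\le2t_0$. We write $\nu(F)=\nu(1_F)$.
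\end{definition}

If $\kappa$ is a positive measure on $[-2t_0,2t_0]$, then approximation by finite sums gives
\begin{equation}\label{eq:mink}
\nu\Big(\int w_y\,d\kappa(y)\Big)\le2\|\kappa\|\,\nu(w).
\end{equation}
Both theorems rest on the following result, which is proved in Section \ref{sec:step}.

\begin{proposition}\label{prop:step}
Let $\eps>0$ and $n\ge n_0(\eps)$. Let $\nu$ be a translation-invariant gauge such that $\lambda_n(F,\Sigma)\le1/2$ for every bounded $F$ with $\nu(F)\le12$. Let $f\in V$, and let $E$ be bounded with $\nu(E)\le1/8$. Then either $\|f\|_2\le Cn\|f\|_{E^c}$, or there are $R\ge1$ and $D\subset E$ such that
$$\nu(D)\ge\frac{R}{n\log^2n},\qquad \|f\|_{E^c\cup D}\le\exp(Rn^\eps)\,\|f\|_{E^c}.$$
\end{proposition}

Apply the proposition repeatedly, replacing $E$ by $E\setminus D$ each time. This produces disjoint sets $D_i\subset E$ and numbers $R_i\ge1$. If the partial sums of $\sum_iR_i$ are bounded, the process stops, and
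\begin{equation}\label{eq:iterate}
\|f\|_2\le Cn\exp\Big(n^\eps\sum_iR_i\Big)\|f\|_{E^c}.
\end{equation}

To prove Theorem \ref{thm:eigen}, take $n=\max(400m,n_0)$. Let $\nu(w)$ be $24/n$ times the sum of the $n$ largest eigenvalues of $Q_\Sigma wQ_\Sigma$. This is a translation-invariant gauge by Ky Fan's maximum principle, and $\nu(F)\le12$ implies $\lambda_n(F,\Sigma)\le1/2$. Also
$$\nu(E)\le\frac{24}{n}\Big(m+\frac n{400}\Big)\le\frac18 .$$

Let $\tau=(48n\log^2n)^{-1}$. For each $i$, since $R_i\ge1$,
$$\sum_j\big(\lambda_j(D_i,\Sigma)-\tau\big)_+\ge\frac{R_i}{24\log^2n}-n\tau\ge\frac{R_i}{48\log^2n}.$$
Collect orthonormal eigenvectors $v$ of the operators $P_{D_i}Q_\Sigma P_{D_i}$ for all eigenvalues above $\tau$. As the sets $D_i$ are disjoint, they form one orthonormal system. Therefore
$$\frac{\sum_iR_i}{48\log^2n}\le\sum_v\big\langle(P_EQ_\Sigma P_E-\tau)v,v\big\rangle\le\sum_j\big(\lambda_j(E,\Sigma)-\tau\big)_+ .$$
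Inserting this in \eqref{eq:iterate}, with $\eps/2$ in place of $\eps$, proves the theorem. \qed

\section{Proof of Theorem \ref{thm:energy}}

For part i), we may again take the sets to be bounded. Let $A=\sqrt{\Lambda(E)\Lambda(\Sigma)}$ and $m=\lceil400^2(1+A)\rceil$. By \eqref{eq:traces}, $\lambda_m\le1/400$, and $\sum_{\lambda_j>\tau}\lambda_j\le A/\tau$ for every $\tau>0$. Theorem \ref{thm:eigen} gives $\log\cC(E,\Sigma)\le C_\eps(1+A)^{2+2\eps}$, as required.

For part ii), fix $a=|E|$ and $K$ before passing to bounded subsets. Use the gauge $\nu(w)=\|w\|_1/(8a)$. If $\nu(F)\le12$, then $|F|\le96a$. The function $|\widehat{1_F}|^2/(96a)^2$ then takes values in $[0,1]$ and has integral at most $1/a$. Its integral against $r_\Sigma$ is therefore at most $\sup_{|H|\le1/a}\int_Hr_\Sigma$. By \eqref{eq:traces},
$$\sum_j\lambda_j(F,\Sigma)^2\le96^2K .$$
So Proposition \ref{prop:step} applies with $n=\max(\lceil4\cdot96^2K\rceil,n_0)$. This gauge is additive, so $\sum_iR_i\le\frac18n\log^2n$. The result follows from \eqref{eq:iterate}, with $\eps/2$ in place of $\eps$. \qed

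\section{Proof of Proposition \ref{prop:step}}\label{sec:step}

An \emph{exponential space of order $n$} is the span of at most $n$ functions $e^{i\omega u}$ with $\omega\in\R$. We use two known inequalities for an element $p$ of such a space and an interval $I$.

The Tur\'an--Nazarov inequality \cite{N93} says that $\sup_I|p|\le(C|I|/|J|)^{n-1}\sup_J|p|$ for every $J\subset I$ of positive measure. Applied to the half of $J$ on which $|p|$ is smallest, it gives
\begin{equation}\label{eq:TN}
\|p\|_I\le\big(C|I|/|J|\big)^n\|p\|_J .
\end{equation}
K\'os's Nikolskii inequality (see \cite[Theorem 2.3]{E16}) says that
\begin{equation}\label{eq:Nik}
\sup_I|p|^2\le\frac{4n^2}{|I|}\,\|p\|_I^2 .
\end{equation}
Summing over coordinates extends \eqref{eq:Nik} to sums with coefficients in a Hilbert space.

Given a scale $t>0$, we define the \emph{windows} of a function $f$ and a set $E$ at $x$, and the density of $E$ there, by
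$$f^x(u)=f(x-2t+4tu),\qquad E^x=\{u\in[0,1]:x-2t+4tu\in E\},\qquad\rho_t(x)=|E^x| .$$
Norms and distances of windows are taken in $L^2[0,1]$, so that $\int\|f^x\|^2dx=\|f\|_2^2$.

Suppose that every $f_y$ with $|y|\le2t$ lies within $\delta$ of a fixed subspace of $L^2(X)$ of dimension at most $n$. Projecting onto it, we approximate $f(x+y)$ by $\sum_{i\le n}w_i(x)u_i(y)$. Reading this as a function of $y$, we obtain $W'\subset L^2[0,1]$ with
\begin{equation}\label{eq:transpose}
\dim W'\le n,\qquad\int_X\dist(f^x,W')^2\,dx\le\delta^2 .
\end{equation}

\subsection{From low rank to exponential sums}

The first part of the next lemma is the volume sampling argument of \cite{DRVW06}, applied to the spectral measure of $g$.

\begin{lemma}\label{lem:volume}
Let $g\in L^2(\R^d)$. Suppose that every $g_y$ with $|y|\le2t$ lies within $\delta$ of a fixed subspace of $L^2(\R^d)$ of dimension at most $n$.
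\begin{itemize}
\item[i)] There is an exponential space $\cU$ of order $n$ such that, at scale $t$,
$$\int\dist(g^x,\cU)^2\,dx\le(n+1)\delta^2 .$$
\item[ii)] For every set $E$, at every scale $s\ge t$,
$$\int_{\{\rho_s\le3/4\}}\|g^x\|^2\,dx\le(Cs/t)^{Cn}\big(\|g\|_{E^c}^2+\delta^2\big).$$
\end{itemize}
\end{lemma}

\begin{proof}
Assume $g\ne0$. Let $d\mu=|\widehat g(\xi)|^2d\xi$ and $e_\xi(u)=e^{2\pi i\xi_1(4tu-2t)}$. By Plancherel's theorem, for every closed subspace $W\subset L^2[0,1]$,
\begin{equation}\label{eq:planch}
\int\dist(g^x,W)^2\,dx=\int\dist(e_\xi,W)^2\,d\mu(\xi).
\end{equation}
Let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of $\int\langle\cdot,e_\xi\rangle e_\xi\,d\mu(\xi)$. By \eqref{eq:transpose} and \eqref{eq:planch}, $\sum_{j>n}\theta_j\le\delta^2$.

Let $\Delta_k$ be the Gram determinant of $k$ vectors $e_{\xi^{(1)}},\dots,e_{\xi^{(k)}}$, and let $S_k$ be the $k$-th elementary symmetric function of the $\theta_j$. The Cauchy--Binet formula gives $\int\Delta_k\,d\mu^k=k!\,S_k$. This is positive because distinct exponentials are linearly independent. The ratio $\Delta_{n+1}/\Delta_n$ is the squared distance from the last vector to the span $\cU$ of the first $n$. If we choose the first $n$ frequencies with density proportional to $\Delta_n\,d\mu^n$, the expected value of \eqref{eq:planch} for $W=\cU$ is
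$$(n+1)\frac{S_{n+1}}{S_n}\le(n+1)\sum_{j>n}\theta_j\le(n+1)\delta^2 .$$
This proves i).

For ii), keep the same frequencies. By \eqref{eq:TN} for order $n+1$, passing from scale $t$ to scale $s$ multiplies $\dist(e_\xi,\cU)$ by at most $(Cs/t)^{n+1}$. If $\rho_s(x)\le3/4$, then \eqref{eq:TN} applied to the projection of $g^x$ on $\cU$ gives
$$\|g^x\|\le C^n\big(\|(g1_{E^c})^x\|+\dist(g^x,\cU)\big).$$
Square, integrate in $x$, and use \eqref{eq:planch} at scale $s$.
\end{proof}

\subsection{Choosing the scale}

Fix $n$ and a bounded set $E$, and put $k=8n$. Define
$$D_t=\Big\{z\in E:\rho_{t/2}(z)\le\frac1{20k}\Big\},\qquad G_t=\Big\{x:\rho_t(x)>\frac1{40k}\Big\}.$$
Thus $D_t$ is the part of $E$ that is very thin at scale $t$. Comparing windows, we see that
\begin{equation}\label{eq:thick}
(E\setminus D_t)+[-t,t]\subset G_t .
\end{equation}

\begin{lemma}\label{lem:scale}
Let $\nu$ be a gauge of range $t_0$ with $\nu(E)\le1/8$, and let $f\in L^2(\R^d)$ satisfy $\|f\|_{E^c}\le\delta$. Let $X$ be a set such that every $z\in E$ either satisfies $z+[-t_0,t_0]\subset X$, or lies on a segment of length $t_0$ in the first coordinate direction that is contained in $E$. Assume that for every bounded $F$ with $\nu(F)\le12$ there is a subspace $W_F\subset L^2(X)$ of dimension at most $n$ with
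\begin{equation}\label{eq:H}
\dist_{L^2(X)}(f_y,W_F)\le10\big(\|f_y\|_{F^c}+\delta\big),\qquad|y|\le2t_0 .
\end{equation}
Then there are $0<t\le t_0$, a set $E_1\subset E$ and a bounded set $G\supset E_1+[-2t,2t]$ with $\nu(G)\le10$, such that
\begin{equation}\label{eq:conc}
\|f\|_{E_1^c}+\|f\|_{D_t}\le Cn\delta,\qquad\dist_{L^2(X)}(f_y,W_G)\le Cn\delta\quad(|y|\le2t).
\end{equation}
Moreover, at least one of the following holds:
\begin{itemize}
\item[(a)] $\nu(D_t)\ge1/k$;
\item[(b)] $\nu\big(G_t\cap\{\rho_t\le1/2\}\big)\ge1/2$;
\item[(c)] $t=t_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Call $s$ good if $\nu(G_s)\le1$ and $\nu(D_s)\le1/k$. As $s\to0$ we have $\rho_s\to1_E$ in $L^1$, so $|G_s\setminus E|\to0$ and $|D_s|\to0$. Hence all small $s$ are good. Let $t/2$ be the largest good number of the form $2^{-j}t_0$ with $j\ge1$. Then either $t=t_0$, or $t$ is not good. By \eqref{eq:mink},
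$$\nu(\{\rho_t>1/2\})\le2\nu(\rho_t)\le4\nu(E)\le1/2 .$$
So one of (a), (b), (c) holds.

Put $E_1=E\setminus D_{t/2}$ and $G=\bigcup_{i=-2}^2(G_{t/2}+it)$. Then $\nu(G)\le10$, and $G\supset E_1+[-2t,2t]$ by \eqref{eq:thick}. We claim that $\|f\|_{D_s}\le Cn\delta$ for $s\in\{t/2,t\}$. This gives the first part of \eqref{eq:conc}, and the second part then follows from \eqref{eq:H} with $F=G$.

Choose $y_1,\dots,y_k$ independently and uniformly in $[0,s]$. The set $F=G\cup\bigcup_j(D_{t/2}-y_j)$ contains every $E-y_j$ and satisfies $\nu(F)\le12$. Let $v(x)=(f(x+y_j))_{j\le k}\in\mathbb C^k$. By \eqref{eq:H}, arguing as for \eqref{eq:transpose}, there is an orthogonal projection $\Pi$ on $\mathbb C^k$ of rank at most $n$ with
$$\int_X|v(x)-\Pi v(x)|^2\,dx\le400k\delta^2 .$$
Since $\operatorname{tr}\Pi\le k/8$, all but at most $k/4$ indices $j$ have $\Pi_{jj}\le1/2$.

Let $A_j$ be the set of $z\in D_s$ such that $z-y_j+y_i\notin E$ for all $i\ne j$. No point of $D_s$ lies on a segment as in the statement, so $x=z-y_j\in X$ for $z\in A_j$. If $\Pi_{jj}\le1/2$, then $1-\Pi$ maps the $j$-th basis vector to a vector of length at least $1/\sqrt2$. Hence
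$$\frac{|f(z)|}{\sqrt2}\le|v(x)-\Pi v(x)|+\Big(\sum_i|(f1_{E^c})(x+y_i)|^2\Big)^{1/2},\qquad z\in A_j ,$$
and so $\|f\|_{A_j}^2\le Ck\delta^2$. It follows that for every choice of $y_1,\dots,y_k$,
$$\sum_j\|f\|_{A_j}^2\le\frac k4\|f\|_{D_s}^2+Ck^2\delta^2 .$$
For $z\in D_s$ and $i\ne j$, the probability that $z-y_j+y_i\in E$ is at most $1/(10k)$. The expectation of the left side is therefore at least $\frac9{10}k\|f\|_{D_s}^2$, and the claim follows.
\end{proof}

\subsection{Choosing the windows}

The next lemma is used in case (b).

\begin{lemma}\label{lem:windows}
Let $N\ge n$ be large, let $\nu$ be a gauge of range $t_0$, and let $t\le t_0$. Suppose that $Z_0\subset G_t\cap\{\rho_t\le1/2\}$ satisfies $\nu(Z_0)\ge1/4$ and $Z_0+[-t,t]\subset X$. Let $B$ be a function with
\begin{equation}\label{eq:B}
n\le B\le N^5,\qquad\operatorname{Lip}(B)\le N^8,\qquad\int_0^1B\le6n .
\end{equation}
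Then there are $R\ge1$ and $D\subset E$ with $\nu(D)\ge cR/(n\log N)$, such that for every $h\in L^2(\R^d)$,
\begin{equation}\label{eq:cover}
\|h\|_D^2\le N^9\int_Z\|h^x\|^2\,dx,\qquad Z=\Big\{x\in X:\ \int_{E^x}B\le R,\ \ \rho_t(x)\le\frac34\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell(x)=\int_{E^x}B$. On $Z_0$ we have $1/320<\ell\le6n$. By dyadic pigeonholing, there are $R_0\ge1/320$ and $Z_1\subset Z_0$ with $\nu(Z_1)\ge c/\log N$ and $R_0<\ell\le2R_0$ on $Z_1$. Put $R=2R_0+1$ and
$$D=\Big\{z\in E:\ \big|\{y\in[-2t,2t]:z+y\in Z\}\big|\ge4tN^{-9}\Big\}.$$
Then \eqref{eq:cover} follows from Fubini's theorem.

Moving $x$ by at most $4tN^{-9}$ changes $\ell$ by at most $1$ and $\rho_t$ by at most $1/4$. So if $x\in Z_1$, all these nearby points lie in $Z$, and every point of $E\cap(x+[-2t,2t])$ belongs to $D$. Consequently
$$R_01_{Z_1}(x)\le\int_0^1B(u)\,1_D(x-2t+4tu)\,du .$$
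By \eqref{eq:mink}, $R_0\nu(Z_1)\le12n\,\nu(D)$. Since $R\le322R_0$, the lemma follows.
\end{proof}

\subsection{A Remez inequality and the end of the proof}

Let $N$ be large and $\eta=N^{-3}$. Let $\cU$ be an exponential space of order $N$, and let $W\subset\cU$ be a subspace with $\dim W\le n\le N$. Take an orthonormal basis $w_i$ of $W$ in $L^2[0,1]$, and put $b=1_{[0,1]}\sum_i|w_i|^2$. Then $\int b\le n$, and $b\le4N^2$ by \eqref{eq:Nik}. Define a weight on $\R$ by
\begin{equation}\label{eq:weight}
B_{W,n}(u)=n+\frac1\eta\int_0^\eta b(u-z)\,dz+\frac n\eta\Big(2-\frac{\dist(u,\{0,1\})}{\eta}\Big)_+ .
\end{equation}
It satisfies \eqref{eq:B}. The following result is proved in Section \ref{sec:local}.

\begin{proposition}\label{prop:local}
Let $0<\eps<1$ and $N\ge N_0(\eps)$, and let $\cU$, $W$, $n$ be as above. Let $1\le r\le N^{-\eps}n$. Suppose that $E\subset[0,1]$ and $p\in\cU$ satisfy
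\begin{equation}\label{eq:localhyp}
\int_EB_{W,n}\le r,\qquad\|p\|_{[0,1]\setminus E}\le\delta,\qquad\sup_{|y|\le2\eta}\dist_{L^2[0,1]}(p_y,W)\le\delta .
\end{equation}
Then $\|p\|_{[0,1]}\le\exp(rN^{2\eps})\,\delta$.
\end{proposition}

We apply it with $W=\cU$, where the last condition in \eqref{eq:localhyp} is automatic. Smaller spaces $W$ are needed for the recursion in its proof.

\begin{proof}[Proof of Proposition \ref{prop:step}]
We may assume $\eps<1$, and it suffices to obtain the factor $\exp(Rn^{3\eps})$. Put $N=n$, $X=\R^d$ and $\delta=\|f\|_{E^c}$. Take $t_0$ so large that $D_{t_0}=E$.

For bounded $F$ with $\nu(F)\le12$, let $W_F$ be spanned by the eigenvectors of $Q_\Sigma P_FQ_\Sigma$ with eigenvalue above $1/2$. Then $\dim W_F\le n$, and $\dist(g,W_F)^2\le2\|g\|_{F^c}^2$ for $g\in V$. Since $V$ is translation invariant, \eqref{eq:H} holds and Lemma \ref{lem:scale} applies. In case (c), we get $\|f\|_2\le Cn\delta$. In case (a), we take $D=D_t$ and $R=1$.

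In case (b), Lemma \ref{lem:volume} i) gives an exponential space $\cU$ of order $n$ with
$$\int\dist(f^x,\cU)^2\,dx\le n^C\delta^2 .$$
Apply Lemma \ref{lem:windows} with $B=B_{\cU,n}$ to obtain $R$, $D$ and $Z$. For large $n$, the set $D$ satisfies $\nu(D)\ge R/(n\log^2n)$.

If $R>n^{1-\eps}$, then \eqref{eq:cover} and Lemma \ref{lem:volume} ii) give $\|f\|_D\le C^n\delta\le\exp(CRn^\eps)\delta$. If $R\le n^{1-\eps}$, then for each $x\in Z$ we apply Proposition \ref{prop:local} to $E^x$ and the projection of $f^x$ on $\cU$. This gives
$$\|f^x\|\le2\exp(Rn^{2\eps})\big(\|(f1_{E^c})^x\|+\dist(f^x,\cU)\big).$$
By \eqref{eq:cover}, $\|f\|_D\le n^C\exp(Rn^{2\eps})\delta$. In both cases the required bound holds for large $n$.
\end{proof}

\section{Proof of Proposition \ref{prop:local}}\label{sec:local}

Let $L=\log N$, fix an integer $J>2/\eps$, and put
$$\sigma_j=N^{-\eps}L^{2j},\qquad\Theta_j=N^\eps L^{2(J-j)},\qquad0\le j\le J .$$
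We prove the following statement, for all $\cU$, $W$ and $n$, by downward induction on $j$.
\begin{quote}
$(S_j)$\quad If \eqref{eq:localhyp} holds with $1\le r\le\min(\sigma_jn,\,N^{1-j\eps/2})$, then $\|p\|_{[0,1]}\le e^{r\Theta_j}\delta$.
\end{quote}
The statement $(S_J)$ is vacuous, and $(S_0)$ implies the proposition. Assume $(S_{j+1})$, and take data as in $(S_j)$. Put
$$B=B_{W,n},\qquad t_0=N^{-10},\qquad n'=\lceil386r\rceil,\qquad\nu(w)=\frac1{16r}\int_\R wB .$$
By \eqref{eq:B}, $\nu$ is a gauge of range $t_0$. Also $n'\le N$. Let $\widetilde I=[-2\eta,1+2\eta]$. By \eqref{eq:Nik}, for every $q\in\cU$, and likewise for sums with vector coefficients,
\begin{equation}\label{eq:extend}
\|q\|_{\widetilde I}\le2\|q\|_{I'}\qquad\text{whenever } I'\subset\widetilde I\ \text{ and }\ |\widetilde I\setminus I'|\le10\eta .
\end{equation}

We remove $E$ in steps. Before each step we have numbers $\alpha\in[0,\eta]$, $\beta\in[1-\eta,1]$ and $\delta'\ge\delta$, and a set $E'\subset E\cap(\alpha,\beta)$, such that
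$$\|p\|_{(\alpha,\beta)\setminus E'}\le\delta' .$$
Initially $(\alpha,\beta)=(0,1)$, $E'=E\cap(0,1)$ and $\delta'=\delta$.

\subsection{The rank bound}

Set
$$I^*=[\alpha-10t_0,\beta+10t_0],\qquad X=[\alpha-8t_0,\beta+8t_0],$$
$$f=p1_{I^*},\qquad E^*=E'\cup\big(I^*\setminus(\alpha,\beta)\big).$$
We check the hypotheses of Lemma \ref{lem:scale} for $f$, $E^*$, $n'$ and $\delta'$. The two added strips have $B$-mass at most $20N^{-5}$, so $\nu(E^*)\le1/8$. The condition on $X$ is clear, and $\|f\|_{(E^*)^c}\le\delta'$. Note also that $f_y=p_y$ on $X$ for $|y|\le2t_0$.

It remains to verify \eqref{eq:H}. Let $\nu(F)\le12$, so that $\int_FB\le192r$. By the middle term of \eqref{eq:weight}, there is $z\in[0,\eta]$ with $\int_{F-z}b\le192r$. Let
$$F'=[0,1]\setminus\big(((\alpha,\beta)\setminus F)-z\big)\subset(F-z)\cup[0,\eta]\cup[1-2\eta,1].$$
The quadratic form $\|w\|_{F'}^2$ on $W$ has trace $\int_{F'}b\le193r$. Its eigenvectors with eigenvalue above $1/2$ span a space $W_1$ of dimension at most $n'$, and
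$$\dist(w,W_1)\le\sqrt2\,\|w\|_{[0,1]\setminus F'}\qquad\text{for }w\in W .$$
For $|y|\le2t_0$, the function $p_{y+z}$ is within $\delta$ of $W$, and $\|p_{y+z}\|_{[0,1]\setminus F'}\le\|f_y\|_{F^c}$. Therefore
$$\dist_{L^2[0,1]}(p_{y+z},W_1)\le\sqrt2\,\|f_y\|_{F^c}+(1+\sqrt2)\delta .$$
All the functions in this distance lie in $\cU$. Translating back by $z$ and using \eqref{eq:extend} gives \eqref{eq:H}.

Lemma \ref{lem:scale} now provides $t$, $E_1$ and $G$, with $\int_GB\le160r$. By \eqref{eq:conc} and \eqref{eq:transpose}, there is a space $W'$ of dimension at most $n'$ with
$$\int_X\dist(p^x,W')^2\,dx\le N^C\delta'^2 .$$
The windows $p^x$ all lie in one exponential space $\cU'$ of order $N$. After projecting $W'$ on $\cU'$, we may assume that $W'\subset\cU'$. As a function of $x$, the component of $p^x$ orthogonal to $W'$ is an exponential sum of order $N$ with vector coefficients. So \eqref{eq:extend} and \eqref{eq:Nik} give
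\begin{equation}\label{eq:child}
\dist(p^x,W')\le N^C\delta'\qquad\text{for all }x\in\widetilde I .
\end{equation}

In case (b), apply Lemma \ref{lem:windows} to $E^*$ and $n'$, with the weight $B_{W',n'}$. For $Z_0$, take the part of $G_t\cap\{\rho_t\le1/2\}$ inside $[\alpha-7t_0,\beta+7t_0]$. The omitted part has length at most $10t_0$, so $\nu(Z_0)\ge1/4$. We obtain $R$, $D$ and $Z$. In case (a), put $R=1$ and $D=D_t$. In both cases, since $n'\le387r$ and the strips have negligible mass,
\begin{equation}\label{eq:gain}
\int_{D\cap E'}B\ge\frac{cR}{L}.
\end{equation}

\subsection{Thin steps}

We call the step thin in case (a), and in case (b) when $R\le\sigma_{j+1}n'$. We claim that
\begin{equation}\label{eq:thin}
\|p\|_D\le N^Ce^{R\Theta_{j+1}}\delta' .
\end{equation}
In case (a), this follows from \eqref{eq:conc}. In case (b), we have
$$R\le387\sigma_{j+1}r\le N^{1-(j+1)\eps/2}.$$
Also $(p^x)_y=p^{x+4ty}$, so \eqref{eq:child} supplies the last condition in \eqref{eq:localhyp} for $p^x$ and $W'$. For each $x\in Z$, the statement $(S_{j+1})$ gives
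$$\|f^x\|=\|p^x\|\le e^{R\Theta_{j+1}}\big(\|(f1_{(E^*)^c})^x\|+N^C\delta'\big).$$
Since $|Z|\le2$, the claim follows from \eqref{eq:cover}. We replace $E'$ by $E'\setminus D$, keep $\alpha$ and $\beta$, and increase $\delta'$ according to \eqref{eq:thin}.

\subsection{Thick steps and the last step}

The remaining possibilities are case (b) with $R>\sigma_{j+1}n'$, which we call a thick step, and case (c). Here we cut $p$ at two points near which it is small.

Since $\int_GB\le160r$, there are points $\alpha'\ge\alpha$ and $\beta'\le\beta$ outside $G$ with
\begin{equation}\label{eq:move}
\int_\alpha^{\alpha'}B\le161r,\qquad\int_{\beta'}^\beta B\le161r .
\end{equation}
We check in the next subsection, from the number of earlier thick steps, that $\alpha'\le\eta$ and $\beta'\ge1-\eta$.

Let $g=p1_{[\alpha',\beta']}$ and $|y|\le2t$. The functions $g_y$ and $1_{[\alpha',\beta']}f_y$ can differ at $x$ only if $x+y$ is within $2t$ of $\alpha'$ or $\beta'$. Then $x+y\notin E_1$, and the difference is $\pm f(x+y)$. By \eqref{eq:conc}, every such $g_y$ lies within $N^C\delta'$ of $1_{[\alpha',\beta']}W_G$ in $L^2(\R)$. So Lemma \ref{lem:volume} applies to $g$, with dimension $n'$.

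In a thick step, Lemma \ref{lem:volume} ii) with $s=t$ and the set $E^*$, together with \eqref{eq:cover}, gives $\|g\|_D\le N^{Cr}\delta'$. We replace $(\alpha,\beta)$ by $(\alpha',\beta')$, the set $E'$ by $(E'\setminus D)\cap(\alpha',\beta')$, and $\delta'$ by $N^{Cr}\delta'$.

In case (c), we have $t=N^{-10}$. Apply Lemma \ref{lem:volume} ii) with $s=1$ and the set $[0,1]$, whose density in every window is at most $1/4$. This gives $\|g\|_2\le N^{Cr}\delta'$. By \eqref{eq:extend}, $\|p\|_{[0,1]}\le2N^{Cr}\delta'$, and the process stops.

\subsection{Adding up the steps}

The sets removed from $E$ are disjoint, and $\int_EB\le r$. By \eqref{eq:gain}, the values of $R$ in the steps taken so far satisfy
$$\sum R\le CLr .$$
As each $R\ge1$, the process reaches case (c) after finitely many steps. At most $CL/\sigma_{j+1}$ steps are thick. By \eqref{eq:move}, each endpoint moves across a total $B$-mass of at most
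$$161r\Big(1+\frac{CL}{\sigma_{j+1}}\Big)\le\frac{CL\sigma_jn}{\sigma_{j+1}}=\frac{Cn}{L}<n .$$
By the last term of \eqref{eq:weight}, each of $[0,\eta]$ and $[1-\eta,1]$ has $B$-mass at least $n$. So the endpoints stay in these intervals, as required.

Finally, we add the logarithms of all the factors lost. The thin steps contribute at most
$$\sum(CL+R\Theta_{j+1})\le CLr(L+\Theta_{j+1}).$$
The thick steps and the last step contribute at most $CrL^2/\sigma_{j+1}\le CrN^\eps$. Since $\Theta_{j+1}\ge N^\eps\ge L$, the total is at most
$$CLr\Theta_{j+1}\le rL^2\Theta_{j+1}=r\Theta_j$$
for large $N$. This proves $(S_j)$ and completes the proof. \qed

\end{document}
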